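# Learning symmetric submodular functions with the optimal approximation factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Harvey and Iwata showed that symmetric submodular functions on $n$ elements can be PMAC-learned under arbitrary distributions within a factor $O(\sqrt n)$, but not within $\tilde o(n^{1/3})$. We close this gap. We give a polynomial-time algorithm with approximation factor $O((n/\log n)^{1/3})$, and we show that polynomially many examples cannot improve on this by more than a constant factor. More generally, for $\log n\le \ell\le n^{1/4}$, the best factor achievable with $2^{O(\ell)}$ examples and time is $\Theta((n/\ell)^{1/3})$.

## 1 Introduction

Symmetric submodular functions measure the connectivity between a set and its complement. Examples include the cut functions of graphs and hypergraphs, matroid connectivity functions, and mutual information. This paper determines how accurately such a function can be predicted from its values on random sets.

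We work in the PMAC model of Balcan and Harvey [2], which asks for a multiplicative approximation on most sets drawn from an unknown distribution. Balcan, Harvey and Iwata [3] used John's ellipsoid theorem to approximate any symmetric submodular function within $\sqrt n$ by the square root of a quadratic form. From this they derived a polynomial-time learner with factor $\sqrt{n+1}$ for targets that vanish only on the empty set and the ground set. They also proved a lower bound of $\tilde\Omega(n^{1/3})$ and asked for the gap to be closed.

We show that the answer is $\Theta((n/\log n)^{1/3})$, and that it is attained in polynomial time with no assumption on the zeros of the target (Theorems 9 and 11). It follows that every symmetric submodular function has a polynomial-size approximation with this factor on *all* sets (Corollary 10).

The algorithm rests on a structural result (Theorem 8). From an *unlabeled* list of sets, one can compute a small collection of features that works for every symmetric submodular function. Some linear combination of the features bounds the function from above on the whole list, and its expected total exceeds the true total by a factor $O((n/\log n)^{1/3})$. To prove this, we decompose a symmetric function into monotone functions on shrinking ground sets, losing only a constant factor. We then construct features for those monotone functions without access to any of their values.

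**Related Work** The $\sqrt n$ bound for monotone functions goes back to Goemans et al. [9]. Balcan and Harvey [2] turned it into a PMAC learner and proved the $\tilde\Omega(n^{1/3})$ lower bound for monotone functions. Our lower bound is their construction with adjusted parameters, combined with the reduction in [3], so the main contribution here is the upper bound. Badanidiyuru et al. [1] showed that the exponent $1/2$ is optimal for sketching monotone subadditive functions. Devanur et al. [6] showed that graph cuts approximate symmetric submodular functions only within $\Theta(n)$. We know of no published upper bound with exponent below $1/2$ for learning symmetric submodular functions.

In recent work on non-adaptive maximization, Chekuri, Ueltzen and Vondrák [5] split a symmetric submodular function along a cut, with additive error equal to the value of the cut. We use their splitting, and bound its error by a monotone submodular function. Our random cuts are in the spirit of metric and cut decompositions [4, 11]. Contracting a random sample is familiar from matroid sampling [10], and our analysis of linear programs follows the sampling lemma of Gärtner and Welzl [8].

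## 2 Preliminaries

Let $V$ be a finite set, let $[n]=\{1,\dots,n\}$, and write $\bar S=V\setminus S$. A function $f:2^V\to\mathbb R$ is

- *submodular* if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$;
- *monotone* if $f(S)\le f(S')$ whenever $S\subseteq S'$;
- *symmetric* if $f(S)=f(\bar S)$ for all $S$.

As in [3], submodular functions satisfy $f(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$ for a vector $x$, and $h(X\mid U)=h(X\cup U)-h(U)$. If $h$ is monotone and submodular, so is $h(\cdot\mid U)$. Members of a list are distinguished by position, and $\log$ has base 2.

We use four facts. The first three are standard [12].

**(F1)** Non-negative submodular functions are subadditive. A symmetric submodular $f$ is non-negative and satisfies $f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y)$.

**(F2)** Given a submodular $g$ and a chain of sets, the greedy algorithm gives a vector $x$ with $x(X)\le g(X)$ for all $X$, with equality on the chain. If $g$ is monotone, then $x\ge0$.

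**(F3)** If $g$ is non-negative and submodular, then $X\mapsto\min_{Y\supseteq X}g(Y)$ is monotone and submodular.

**(F4)** [5, Lemma 2.5] If $f$ is symmetric and submodular, and $S$ lies in the Boolean algebra generated by $S_1,\dots,S_d$, then $f(S)\le\sum_j f(S_j)$. On $n$ elements, at most $n-1$ of the generators are needed. Hence $f(S)\le n\max_j f(S_j)$.

## 3 Structural results

The learner in [3] uses the same quadratic features for every distribution. Our features depend on the list of sets at hand. Section 3.1 extracts monotone functions from a symmetric one. The learner never sees labels for these functions, so Section 3.2 constructs features that work for all monotone functions. Section 3.3 combines the two.

### 3.1 From symmetric to monotone functions

Let $f$ be symmetric and submodular on $V$. Following [5], for $W\subseteq V$ define
$$f_W(X)=\tfrac12\big(f(X)+f(W\setminus X)-f(W)\big)\qquad(X\subseteq W).$$
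This is a symmetric submodular function on $W$.

**Lemma 1.** There are a vector $y\in\mathbb R_+^W$ with $y(W)=f(W)$ and a monotone submodular function $h$ on $V$ such that, for all $S\subseteq V$,

(1): $0\le f(S)-f_W(S\cap W)-f_{\bar W}(S\setminus W)\le h(S)$, and

(2): $h(S)\le 3f(S)+2y(S\cap W)$.

*Proof.* Apply (F3) and then (F2) to the restriction of $f$ to $W$. This gives $y\ge0$ with $y(W)=f(W)$ and $y(X)\le f(X)$ for $X\subseteq W$. Define
$$h(S)=\min_{Y\supseteq S}\big(3f(Y)+2y(Y\cap W)\big).$$
By (F3), $h$ is monotone and submodular, and it satisfies (2).

The first inequality in (1) is from [5, Lemma 2.3]. It holds because $f(S\cap W)+f(S\cup W)$ and $f(S\setminus W)+f(W\setminus S)$ are both at most $f(S)+f(W)$.

For the second inequality, subadditivity bounds the middle expression in (1) by
$$J(S)=\big(f(S\cap W)-f_W(S\cap W)\big)+\big(f(S\setminus W)-f_{\bar W}(S\setminus W)\big).$$
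For $X\subseteq W$, symmetry gives
$$f(X)-f_W(X)=\tfrac12\big(f(W)+f(X)-f(X\cup\bar W)\big),$$
which is non-decreasing in $X$ by submodularity. The same holds for $\bar W$, so $J$ is monotone. For any $Y$, (F1) gives
$$f(Y\setminus W)\le f(Y)+f(W)-f(W\setminus Y)\le f(Y)+y(Y\cap W)$$
and $f(Y\cap W)\le f(Y)+f(Y\setminus W)$. So every $Y\supseteq S$ satisfies
$$J(S)\le J(Y)\le f(Y\cap W)+f(Y\setminus W)\le3f(Y)+2y(Y\cap W).$$
Hence $J(S)\le h(S)$. ∎

We next choose $W$, without knowing $f$, so that $h$ is small on a given list.

**Lemma 2.** Let $N=|V|\ge2$, and suppose that $S_1,\dots,S_m$ separate all pairs of elements of $V$. In polynomial time one can choose $A_j\in\{S_j,\bar S_j\}$ and sample a set $\emptyset\ne W\subsetneq V$ such that

(1): $\max\{|W|,|\bar W|\}\le\frac{159}{160}N$ with probability at least $1/40$, and

(2): for every symmetric submodular $f$, the function $h$ of Lemma 1 satisfies $\mathbb E\sum_jh(A_j)\le9\sum_jf(S_j)$.

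*Proof.* Let $d(u,v)$ be the number of sets $S_j$ separating $u$ from $v$. Choose a center $o$ and an integer $\rho$, with $\rho$ as small as possible, such that more than $N/2$ elements lie within distance $\rho$ of $o$. Then $\rho\ge1$. Let $A_j$ be the side of $S_j$ that avoids $o$, so each $v$ belongs to exactly $d(o,v)$ of the $A_j$.

Select each $A_j$ independently with probability $1/(2\rho)$, and draw $\xi$ uniformly from $\{\rho,\dots,2\rho-1\}$. Let $W_0$ consist of the elements $v$ with $d(o,v)\le\xi$ that lie in no selected set. Output $W=W_0$ if $|W_0||\bar W_0|\ge N^2/160$, and $W=\{o\}$ otherwise.

By minimality of $\rho$, every element has at least $N/2$ elements at distance at least $\rho$. So at least $N^2/8$ unordered pairs $\{u,v\}$ can be named so that
$$d(u,v)\ge\rho,\qquad d(o,u)\le\rho,\qquad d(o,u)\le d(o,v).$$
For such a pair, no set containing $u$ is selected with probability at least $1/2$. At least $\rho/2$ sets contain $v$ but not $u$. Independently, one of these is selected with probability at least $1-e^{-1/4}>1/5$. Thus $\mathbb E|W_0||\bar W_0|\ge N^2/80$. The product never exceeds $N^2/4$, so it is at least $N^2/160$ with probability at least $1/40$. This proves (1).

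Let $F=\sum_jf(S_j)=\sum_jf(A_j)$. Apply (F2) to the chain $V_a=\{v:d(o,v)>a\}$, for integers $a\ge0$. The resulting vector $x$ gives
$$\sum_af(V_a)=\sum_vd(o,v)x_v=\sum_jx(A_j)\le F.$$
The set $\bar W_0$ is the union of $V_\xi$ and the selected sets, so $\mathbb Ef(W_0)\le F/\rho+F/(2\rho)$. Also $\sum_jy(A_j\cap W)\le2\rho f(W_0)$, the left side being zero when $W=\{o\}$. Lemma 1(2) now gives $\mathbb E\sum_j h(A_j)\le 3F+6F$. ∎

### 3.2 Features for monotone functions

In this subsection $h$ ranges over monotone submodular functions on $[n]$, and $\ell\ge1$ is a real parameter.

A *term* is a pair of sets $(X\mid U)$, and its value is $h(X\mid U)$. We identify a set $X$ with the term $(X\mid\emptyset)$. The *cost* $h(\Gamma)$ of a list $\Gamma$ of terms is the sum of their values. We call $\Gamma$ a *certificate* for $A$ if $h(A)\le h(\Gamma)$ for every $h$. There are two basic operations.

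- Concatenating certificates gives a certificate for the union of the certified sets.
- A certificate for $A$ can be *contracted* by a set $U$, by replacing each term $(X\mid U')$ with $(X\mid U'\cup U)$. The resulting cost bounds $h(A\mid U)$. So several certificates contracted by the same $U$, together with one copy of the term $U$, also certify the union.

A *scheme of ratio $c$* is a randomized algorithm that receives a list $A_1,\dots,A_m$ and outputs certificates $\Gamma_1,\dots,\Gamma_m$ for its members, such that
$$\mathbb E\sum_jh(\Gamma_j)\le c\sum_jh(A_j)\qquad\text{for every }h.$$
We require it to run in time $2^{O(\ell)}\operatorname{poly}(n,m)$ and to use at most $2^{O(\ell)}\operatorname{poly}(n,\log m)$ distinct terms. The distinct terms will be our features.

We build schemes from steps that make partial progress. Put $c_0=10^{-4}$. A *$k$-step of ratio $c$* receives a list of $m$ sets of size $k$ and deterministically selects a sublist $\mathcal C$ with at least $c_0m$ members. For each $A\in\mathcal C$, it outputs a certificate for a random subset of $A$ of expected size at least $c_0k$. Its expected total cost must be at most $c\sum_{A\in\mathcal C}h(A)$ for every $h$, and it obeys the same resource bounds as a scheme.

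For $\ell\le n$, put
$$T=(n/\ell)^{1/3},\qquad r=\lceil\ell/\log(2n/\ell)\rceil.$$
Call a set *short* if it has at most $2r$ elements. Even on $2n$ elements, there are at most $(en/r)^{2r}\le2^{O(\ell)}n^2$ short sets. We may therefore use them freely as terms.

**Lemma 3.** Let $\ell\le n$. Suppose there is a $k$-step of ratio $c_k$ for each power of two $k\in[r,n]$. Then there is a scheme of ratio $O(1+\sum_kc_k)$.

*Proof.* Maintain the uncertified remainder of each $A_j$, and process the values of $k$ in decreasing order. At the start of stage $k$, all remainders have size less than $2k$. Call a remainder active if its size is at least $k$. Take a $k$-subset of each active remainder, apply the step, delete the certified elements, and repeat.

Each application multiplies the expected total size of the active remainders by at most $1-c_0^2/2$. After $O(\log(2mn))$ applications, the probability that any remainder is active is at most $n^{-2}$. In that event, certify the active remainders by singletons, at cost at most $nh(A_j)$ for member $j$.

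Whenever a member is selected, it loses at least $c_0k$ elements in conditional expectation. It is therefore selected at most $2/c_0$ times in expectation during the stage. So the steps of the stage have expected cost $O(c_k)\sum_jh(A_j)$. After the last stage every remainder is short, and we use it as a term. ∎

In constructing a step we may assume $m\ge n$, since otherwise each set can be its own term. Put $d=\lceil mk/n\rceil\le2mk/n$. Divide the occurrences of each element into groups of size $d$ and at most one smaller group, and give each group its own copy of the element. There are at most $2n$ copies in all. Evaluating $h$ on the originals defines a monotone submodular function on the copies, so certificates map back with the same cost.

We may thus assume that the list is *regular*: it uses at most $2n$ elements, each in at most $d$ members. Summing over ordered pairs of members, equal members included, Cauchy–Schwarz gives
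$$\frac{mkd}4\le\frac{(mk)^2}{2n}\le\sum_{A,B}|A\cap B|\le mkd.\tag{1}$$

The next lemma makes intersections cheap by contracting a union of $t$ members. Letting each member choose among $2^{O(\ell)}$ unions gains a further factor $\tau$. Call $(t,\tau)$ *admissible* if $t\in[n]$ and either $\tau=1$, or
$$\tau>1,\qquad64\tau k^2\le n,\qquad t\tau\ln(e\tau)\,k^2/n\le\ell.$$

**Lemma 4.** Let $\mathcal C$ be a list of $k$-sets in which each element belongs to at most a $32k/n$ fraction of the members. Let $(t,\tau)$ be admissible. In time $2^{O(\ell)}\operatorname{poly}(n,|\mathcal C|)$ one can assign random sets $U_A$ to the members, using $2^{O(\ell)}\operatorname{poly}(n)$ distinct sets, such that for every $h$,
$$\mathbb Eh(U_A)\le3t\bar h\qquad\text{and}\qquad\mathbb Eh(A\cap B\mid U_A)\le\frac{2\bar h}{\tau t}.$$
Here $A$ and $B$ are uniform members, independent of each other and of the assignment, and $\bar h=\mathbb Eh(A)$.

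*Proof.* If $Y_1,\dots,Y_{b+1}$ are i.i.d. subsets of a fixed set $A$, then
$$\mathbb Eh(Y_{b+1}\mid Y_1\cup\dots\cup Y_b)\le h(A)/(b+1).\tag{2}$$
Indeed, the $b+1$ successive expected increments are non-increasing and sum to at most $h(A)$. For $\tau=1$, give all members the same union of $t$ independent uniform members, and apply (2) to their intersections with $A$.

Suppose $\tau>1$, and fix $A$. Let $q=\Pr_B[A\cap B\ne\emptyset]$. Then $0<q\le32k^2/n\le1/(2\tau)$. Put $b=\lfloor\tau tq\rfloor$, and call a sequence of $t$ members *good for $A$* if at least $b$ of them meet $A$. A uniformly random sequence is good with probability at least
$$\binom tbq^b(1-q)^t\ge\tau^{-b}e^{-2tq}\ge e^{-64\ell}.$$
Draw one common pool of $\lceil e^{64\ell}\ln(\tau t)\rceil$ independent sequences. Let $U_A$ be the union of the first sequence that is good for $A$. If there is none, which has probability at most $1/(\tau t)$, let $U_A=\emptyset$.

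Given which positions of the chosen sequence meet $A$, its entries are independent. Each is uniform conditioned on meeting or missing $A$, as its position prescribes. Apply (2) to the first $b$ entries that meet $A$, and to $B$ conditioned on meeting $A$. This gives
$$\mathbb Eh(A\cap B\mid U_A)\le\frac{q\,h(A)}{b+1}+\frac{h(A)}{\tau t}\le\frac{2h(A)}{\tau t}.$$

In a good sequence, the entries after the $b$-th one that meets $A$ are unconditioned. So the expected number of entries meeting $A$ is at most $b+tq\le2\tau tq$. Since $1-q\ge1/2$,
$$\mathbb Eh(U_A)\le2\tau t\,\mathbb E_B\big[h(B)\mathbf 1_{A\cap B\ne\emptyset}\big]+2t\bar h.$$
Now average over $A$. Each $B$ meets at most a $1/(2\tau)$ fraction of the members, so the first summand averages to at most $t\bar h$. ∎

Given a threshold $\sigma$, call a pair $(A,B)$ *small* if $|A\cap B|\le\sigma$, and *large* otherwise. Our basic step covers $A$ by parts of its intersections with random members $B$. For a large pair it pays for all of $B$. For a small pair it certifies the intersection after contraction.

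**Lemma 5.** Consider a regular list, a threshold $\sigma$, and an admissible pair $(t,\tau)$. Suppose we are given sets $L(A,B)=L(B,A)\subseteq A\cap B$ such that

(1): $\sum_{A,B}|L(A,B)|\ge mkd/8$, and

(2): for each fixed $B$, there is a scheme of ratio $G$ for lists consisting of sets $L(A,B)$ with $(A,B)$ small.

Then this list has a $k$-step of ratio
$$O\Big(\frac k\sigma+t+\frac{Gn}{\tau tk}\Big).$$

*Proof.* Form a graph with a vertex $(A,i)$ for each $i\in A$. Join $(A,i)$ to $(B,i)$ when $i\in L(A,B)$, with a loop counting once toward the degree. Degrees are at most $d$, and their sum is at least $mkd/8$. Apply the following rules for as long as possible:

- delete a vertex of degree less than $d/64$;
- delete all vertices of a member that has fewer than $k/64$ vertices left.

Each rule lowers the degree sum by at most $mkd/32$ in total. So the list $\mathcal C$ of surviving members has size at least $m/16$, and each element lies in at most a $16d/m\le32k/n$ fraction of them. Obtain the sets $U_A$ from Lemma 4.

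Independently, draw $M=\lceil n/k\rceil$ uniform members $B_1,\dots,B_M$ of $\mathcal C$. For $A\in\mathcal C$ we certify $\bigcup_jL(A,B_j)$. If $(A,i)$ survives, each draw covers $i$ with probability at least $d/(64m)\ge k/(64n)$. The union therefore has expected size at least $(1-e^{-1/64})k/64\ge c_0k$.

If $(A,B_j)$ is large, give $A$ the term $B_j$. For fixed $B$, a uniform $A\in\mathcal C$ has $\mathbb E|A\cap B|\le32k^2/n$. By Markov's inequality, these terms have expected average cost at most $32Mk^2\bar h/(n\sigma)=O(k/\sigma)\bar h$.

For each $j$ and each assigned set $U$, run the scheme of hypothesis (2) on the sets $L(A,B_j)$ with $(A,B_j)$ small and $U_A=U$. Contract the resulting certificates by $U$. Finally, give each $A$ one copy of the term $U_A$. Apply the scheme's guarantee to $h(\cdot\mid U)$ and then use Lemma 4. This bounds the expected average cost of these terms by $3t\bar h+2MG\bar h/(\tau t)$.

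There are $2^{O(\ell)}\operatorname{poly}(n)$ calls to the scheme, so the resource bounds hold. ∎

Certifying by singletons gives $G\le\sigma$. With $G=\sigma$ and $\tau=1$, the three summands in Lemma 5 have product $n$, which explains the exponent $1/3$. Using short sets gives a first bound with nearly the right dependence on $\ell$.

**Lemma 6.** For all $n$ and $\ell\ge1$, there is a scheme of ratio $O(\max\{1,n/\ell\}^{0.34})$.

*Proof.* If $n\le\ell$, use each set as its own term. Otherwise we construct $k$-steps of ratio $O(T\log2T)$.

For $k\le T\ell$, cut each set into $\lceil k/r\rceil$ short sets. For $k>T\ell$, apply Lemma 5 with
$$L(A,B)=A\cap B,\qquad\sigma=k/T,\qquad t=\lceil T\rceil,\qquad\tau=1.$$
Its first hypothesis follows from inequality (1). Cutting into short sets gives $G=\lceil\sigma/r\rceil=O(\frac k{T\ell}\log2T)$, so the ratio is $O(T\log2T)$.

There are $O(\log2T)$ powers of two in $[r,n]$. Lemma 3 therefore gives ratio $O(T\log^22T)=O(T^{1.02})$. ∎

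To remove the logarithms, we apply Lemma 6 inside neighborhoods of correlated elements. This gives steps whose ratios decay geometrically as $k$ moves away from $T\ell$.

**Lemma 7.** For $1\le\ell\le n^{1/4}$, there is a scheme of ratio $O((n/\ell)^{1/3})$.

*Proof.* Note that $\ell\le T$. Fix $k$, and put
$$s=\frac k{T\ell},\qquad\bar s=\max\{1,s\},\qquad u=\min\{s,1/s\}^{0.01}.$$
The values of $u$, over all powers of two $k$, sum to $O(1)$. By Lemma 3, it suffices to construct a step of ratio $O(Tu)$ for a regular list. Set
$$\sigma=\ell\bar s^{1.01},\qquad t=\lceil Tu\rceil,\qquad\tau=\max\{1,s^{-3/2}/64\},\qquad a_0=\lceil2\log\bar s\rceil.$$
Then $k/\sigma\le Tu$. Since $T^{-2}\le s\le T^2$, we have $Tu\ge1$ and $t\le2Tu$. The pair $(t,\tau)$ is admissible: if $\tau>1$, then $s<1$ and
$$\frac{64\tau k^2}n=\frac{\sqrt s\,\ell}T\le1,\qquad \frac{t\tau\ln(e\tau)k^2}n\le\frac\ell{32}\sqrt s\,\ln(es^{-3/2})\le\ell.$$

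*Neighborhoods.* For an element $i$ of the list, let $\Pr_i$ and $\mathbb E_i$ refer to two independent uniform members $A,B$ containing $i$. Define
$$q_{ij}=\Pr\nolimits_i[\,j\in A\cap B\text{ and }(A,B)\text{ is small}\,],\qquad N_a(i)=\{j:q_{ij}\ge4^{-a}\}.$$
Since $\sum_jq_{ij}\le\sigma$, we have $|N_a(i)|\le\sigma4^a$. Every positive $q_{ij}$ is at least $m^{-2}$, so we use only the integers $a$ with $a_0\le a\le\max\{a_0,\lceil\log m\rceil\}$.

Process each member $A$ as follows. While its remainder has at least $\sigma2^{0.9a}$ elements in some $N_a(i)$, remove all its elements in $N_a(i)$ and record them as a *piece of type $(i,a)$*. The final remainder $A^\circ$ satisfies
$$|A^\circ\cap N_a(i)|<\sigma2^{0.9a}\qquad\text{for all }i,a.\tag{3}$$

*Case 1: at least $m/64$ members lose at least $k/64$ elements each.* Select these members. For each $(i,a)$, certify their pieces of type $(i,a)$ by Lemma 6 on the ground set $N_a(i)$. A member $A$ has at most $k/(\sigma2^{0.9a})$ pieces with a given $a$, each of value at most $h(A)$. Up to a constant, the ratio is at most
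$$\sum_{a\ge a_0}\frac k{\sigma2^{0.9a}}\Big(\frac{\sigma4^a}\ell\Big)^{0.34}=\frac k\sigma\,\bar s^{0.3434}\sum_{a\ge a_0}2^{-0.22a}=O(k/\sigma),$$
because $2^{-0.22a_0}\le\bar s^{-0.44}$. This is the required step.

*Case 2: otherwise.* Now at most $mk/32$ elements were removed in total. We verify the hypotheses of Lemma 5.

Call $j$ *far from $i$* if $0<q_{ij}<4^{-a_0}$. Give such an element the positive weight $w_i(j)=\ln(\sigma/(\ell q_{ij}))$, and give all other elements weight zero. Let $\gamma_{ij}=\Pr_i[j\in A^\circ]$. If $a>a_0$ and $j\in N_a(i)\setminus N_{a-1}(i)$, then $w_i(j)\le3a$ and
$$\Pr\nolimits_i[\,j\in A^\circ\cap B^\circ,\ (A,B)\text{ small}\,]\le\min\{q_{ij},\gamma_{ij}^2\}\le\sqrt{q_{ij}}\,\gamma_{ij}\le2^{1-a}\gamma_{ij}.$$
By (3), $\sum_{j\in N_a(i)}\gamma_{ij}\le\sigma2^{0.9a}$. So, for an absolute constant $C$,
$$\mathbb E_i\big[w_i(A^\circ\cap B^\circ)\mathbf 1_{(A,B)\text{ small}}\big]\le6\sigma\sum_{a>a_0}a2^{-0.1a}\le C\sigma2^{-0.05a_0}\le C\ell\bar s^{0.91}.\tag{4}$$

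An *anchor* of a small pair $(A,B)$ is an element $i\in A^\circ\cap B^\circ$ with $w_i(A^\circ\cap B^\circ)\le16C\ell\bar s^{0.91}$. Define
$$L(A,B)=\begin{cases}A\cap B&\text{if the pair is large,}\\A^\circ\cap B^\circ&\text{if the pair is small and has an anchor,}\\\emptyset&\text{otherwise.}\end{cases}$$
By (1), there are between $mkd/4$ and $mkd$ triples $(i,A,B)$ with $i\in A\cap B$. At most $2d\cdot mk/32=mkd/16$ of them have $i\notin A^\circ\cap B^\circ$. By (4) and Markov's inequality, at most $mkd/16$ have a small pair that violates the weight bound at $i$. Every other triple has $i\in L(A,B)$. This proves the first hypothesis.

For the second hypothesis, fix $B$ and group the non-empty sets $L=L(A,B)$ of small pairs by a chosen anchor $i$. Every $j\in L$ has $q_{ij}>0$. So $L$ splits into $L\cap N_{a_0}(i)$ and a part that is far from $i$.

Within a group, the first parts all lie in the ground set $B^\circ\cap N_{a_0}(i)$. By (3), this set has size at most $2\ell\bar s^{2.81}$. Lemma 6 certifies these parts with ratio $O(\bar s^{0.96})$, as $2.81\cdot0.34<0.96$.

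Cut each far part greedily into blocks, closing a block as soon as its weight exceeds $\ell$, and use the blocks as terms. Each $L$ gives $O(\bar s^{0.91})$ blocks, each of value at most $h(L)$. A block consists of a far set of weight at most $\ell$ and at most one more element. The number of far sets of weight at most $\ell$ is at most
$$e^\ell\prod_{j\text{ far from }i}\big(1+e^{-w_i(j)}\big)\le\exp\Big(\ell+\frac\ell\sigma\sum_jq_{ij}\Big)\le e^{2\ell}.$$
So the number of distinct terms is within the allowed bound, and the second hypothesis holds with $G=O(\bar s^{0.96})$.

Finally, $n/k=T^2/s$, so
$$\frac{Gn}{\tau tk}=O\Big(\frac{T\bar s^{0.96}}{\tau us}\Big).$$
This is $O(Ts^{-0.03})$ for $s\ge1$ and $O(Ts^{0.49})$ for $s\le1$. In both cases Lemma 5 gives ratio $O(Tu)$. ∎

### 3.3 Features for symmetric functions

**Theorem 8.** Let $1\le\ell\le n^{1/4}$. There is a randomized algorithm that, given $S_1,\dots,S_m\subseteq[n]$, runs in time $2^{O(\ell)}\operatorname{poly}(n,m)$ and outputs a non-negative integer matrix $\Phi$ with $m$ rows and $2^{O(\ell)}\operatorname{poly}(n,\log m)$ columns. For every symmetric submodular $f$ there is a vector $z\ge0$, depending on $f$ and on the random choices, such that
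$$(\Phi z)_j\ge f(S_j)\ \text{ for all }j,\qquad\mathbb E\sum_j(\Phi z)_j\le\alpha\sum_jf(S_j),$$
where $\alpha=O((n/\ell)^{1/3})$.

*Proof.* Let $T=(n/\ell)^{1/3}$ and $\beta(N)=T(N/n)^{1/4}$. We show by induction that ground sets of size $N\le n$ admit the factor $K\beta(N)$, for an absolute constant $K$.

First merge any elements that no $S_j$ separates. This preserves symmetry and submodularity and can only decrease $N$. If $N=1$, all values are zero and no columns are needed. Otherwise obtain the sets $A_j$ and $W$ from Lemma 2. Using independent random choices, build three matrices and place them side by side.

For the first matrix, apply Lemma 7 to the list $(A_j)$ with parameter $\min\{\ell,N^{1/4}\}$. Use one column per distinct term, recording its multiplicity in each certificate. Since $T\ge n^{1/4}$, the ratio is
$$O\big(\max\{(N/\ell)^{1/3},N^{1/4}\}\big)=O(\beta(N)).$$
The other two matrices come from recursing on $(A_j\cap W)$ in $W$ and on $(A_j\setminus W)$ in $\bar W$. The recursion has at most $n-1$ splits, which gives the resource bounds.

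Given $f$, take $h$ from Lemma 1. On the first matrix, let $z$ record the values of the terms under $h$. On the other two, use the vectors given by induction for $f_W$ and $f_{\bar W}$. The second inequality of Lemma 1(1) gives $(\Phi z)_j\ge f(A_j)=f(S_j)$.

Let $F=\sum_jf(S_j)$. By Lemma 2(2), the first matrix contributes at most $C'\beta(N)F$ in expectation, for an absolute constant $C'$. By the first inequality of Lemma 1(1), the other two contribute at most $K\beta(\max\{|W|,|\bar W|\})F$ in expectation given $W$. By Lemma 2(1), this averages to at most $(1-c)K\beta(N)F$, where
$$c=\tfrac1{40}\big(1-(159/160)^{1/4}\big)>0.$$
Taking $K=C'/c$ completes the induction. ∎

## 4 PMAC learning of symmetric submodular functions

In the PMAC model [2], the learner receives independent sets from an unknown distribution $D$, labeled by an unknown function $f^*$. It has *approximation factor* $\alpha'$ if, with probability at least $1-\delta$, its hypothesis $f$ satisfies
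$$\Pr_{S\sim D}\big[f(S)\le f^*(S)\le\alpha'f(S)\big]\ge1-\epsilon.$$

Theorem 8 provides features only for a given list, so our hypothesis puts the query set into a list along with training examples. The theorem also controls only a sum of values. We therefore treat each value threshold separately, and use many more examples below the threshold than above it.

**Theorem 9.** For $n\ge2$ and $1\le\ell\le n^{1/4}$, the class of all symmetric submodular functions on $[n]$ can be PMAC-learned under every distribution with approximation factor $O((n/\ell)^{1/3})$. The number of examples, the training time, and the time to evaluate the hypothesis are $2^{O(\ell)}\operatorname{poly}(n,1/\epsilon,1/\delta)$.

In particular, the class can be PMAC-learned in polynomial time with approximation factor
$$O\big((n/\log n)^{1/3}\big).$$

Let $\alpha$ be the factor in Theorem 8, rounded up to an integer. For $x>0$, let $\langle x\rangle$ be the least number $2^a\ge x$ with $a\in\mathbb Z$, and let $\langle0\rangle=0$.

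---

**ALGORITHM 1:** Learning by threshold tests.

**Input:** Independent labeled samples $\mathcal S_0,\mathcal S_1,\mathcal S_2$ of sizes $m_0,m_1,m_2$.

Let $\Theta=\{\langle f^*(X)\rangle:X\in\mathcal S_0\}$. For $\theta\in\Theta$, let $\mathcal B_\theta$ be the Boolean algebra generated by the sets in $\mathcal S_0$ of value at most $\theta$, stored by its atoms. Define $\mathrm{Test}_\theta(S)$ as follows.

- If $S\notin\mathcal B_\theta$, reject. Otherwise, if $\theta=0$, accept.
- Form a list and shuffle it uniformly. Its *marked* entries are the examples of $\mathcal S_1$ that lie in $\mathcal B_\theta$ and have value greater than $2\alpha\theta$. Its *unmarked* entries are $S$ and the examples of $\mathcal S_2$ that lie in $\mathcal B_\theta$ and have value at most $\theta$.
- Repeat $R=\lceil\log(m_2+1)\rceil$ times:
  - Compute $\Phi$ for the current list by Theorem 8.
  - Find the lexicographically least $z\ge0$ that minimizes $\sum_j(\Phi z)_j$, summed over all entries, subject to $(\Phi z)_j\ge1$ for all marked $j$.
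  - Delete every entry with $(\Phi z)_j<1$.
- Accept if and only if the entry $S$ has been deleted.

**Output:** The function $f$ with $f(S)=\theta/2$ for the least $\theta\in\Theta$ whose test accepts $S$, and $f(S)=0$ if no test accepts. The random bits for the tests are drawn once and stored with the hypothesis.

---

*Proof of Theorem 9.* Draw $S\sim D$ independently, and let $\theta_S=\langle f^*(S)\rangle$. Suppose that $\theta_S\in\Theta$, that its test accepts $S$, and that no test with $f^*(S)>2\alpha\theta$ accepts $S$. Then
$$f(S)\le f^*(S)\le4\alpha f(S).$$
We bound the probabilities of three ways in which this can fail, over the samples, the random bits, and $S$. By (F4), the test at $\theta=0$ accepts only sets of value zero.

*Missing threshold or algebra.* As $\lambda$ increases, the algebra generated by all sets of value at most $\lambda$ grows at most $n-1$ times. A set $X\notin\{\emptyset,[n]\}$ that first enters it at $\lambda$ has $\lambda\le f^*(X)\le n\lambda$, by (F4). Hence $\langle f^*\rangle$ takes $O(n\log n)$ values.

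Among the $m_0+1$ examples formed by $\mathcal S_0$ and $S$, only $O(n\log n)$ can therefore have a rounded value shared by no other. If the examples are sorted by value, at most $n-1$ lie outside the algebra generated by their predecessors. By exchangeability,
$$\Pr[\theta_S\notin\Theta\text{ or }S\notin\mathcal B_{\theta_S}]=O\big((n\log n)/m_0\big).\tag{5}$$
For the other two bounds, fix $\mathcal S_0$ and a positive $\theta\in\Theta$.

*False rejection.* Pool $S$ with $\mathcal S_2$. Consider the run whose unmarked entries are all the pooled examples that lie in $\mathcal B_\theta$ and have value at most $\theta$. When $S$ is such an example, this is the actual test.

Marked entries have value at most $n\theta$, by (F4). In each round, the vector from Theorem 8 divided by $2\alpha\theta$ is feasible for the linear program. So if a round starts with $v$ unmarked entries, its expected optimum is at most $(v+nm_1)/2$. The number of entries surviving the round is at most the optimum. After $R$ rounds, the expected number of unmarked survivors is thus at most $1+nm_1$. The run treats the $m_2+1$ pooled examples symmetrically, so
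$$\Pr[S\in\mathcal B_\theta,\ f^*(S)\le\theta,\ \mathrm{Test}_\theta\text{ rejects }S]\le\frac{1+nm_1}{m_2+1}.\tag{6}$$

*False acceptance.* Now pool $S$ with $\mathcal S_1$. Consider the run whose marked entries are all the pooled examples that lie in $\mathcal B_\theta$ and have value greater than $2\alpha\theta$, and whose unmarked entries come from $\mathcal S_2$ as in the algorithm. No marked entry is ever deleted. When $S$ is marked in this run, the actual test is obtained by removing its mark and keeping the same random choices.

Let $\omega$ bound the number of columns of $\Phi$. In each round, some set of at most $\omega$ marked constraints already determines the chosen solution $z$. To see this, consider the non-negative vectors that beat $z$, first in objective value and then lexicographically. They form a convex set that misses the intersection of the marked constraints. By Helly's theorem, it misses the intersection of at most $\omega$ of them.

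Fix such a determining set in every round, as a function of the shuffled run. These sets contain at most $R\omega$ entries in total. For a given current list, neither $\Phi$ nor the objective depends on the marks. So, by induction on the rounds, unmarking any other entry leaves the whole run unchanged, and that entry is not deleted. Exchangeability gives
$$\Pr[f^*(S)>2\alpha\theta,\ \mathrm{Test}_\theta\text{ accepts }S]\le\frac{R\omega}{m_1+1}.\tag{7}$$

*Sample sizes.* Put $\eta=\epsilon\delta/4$. Choose $m_0=O((n\log n)/\eta)$ so that (5) is at most $\eta$. Set $m_2=\lceil m_0(1+nm_1)/\eta\rceil$, and choose $m_1\ge m_0R\omega/\eta$. Since $R\omega\le2^{O(\ell)}\operatorname{poly}(n,\log m_2)$, this is possible with $m_1=2^{O(\ell)}\operatorname{poly}(n,1/\eta)$.

There are at most $m_0$ thresholds, so (5)–(7) give total failure probability at most $3\eta$. Simulating the random choices by a stored bit string adds at most $\eta$, at polynomial overhead. By Markov's inequality, the hypothesis errs on more than an $\epsilon$ fraction of $D$ with probability at most $\delta$.

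The time bounds follow from Theorem 8 and polynomial-time linear programming. For the last statement, take $\ell=\min\{\log n,n^{1/4}\}$. ∎

The usual majority argument from boosting [7] turns this into an approximation on every set.

**Corollary 10.** For every symmetric submodular $f$ there is a function $\hat f$ with
$$\hat f(S)\le f(S)\le O\big((n/\log n)^{1/3}\big)\hat f(S)\qquad\text{for all }S\subseteq[n].$$
It is specified by polynomially many bits and values of $f$, and it can be evaluated in polynomial time.

*Proof.* With target $f$ and $\epsilon=\delta=1/4$, Algorithm 1 has finitely many possible hypotheses. For every distribution, one of them is accurate with probability at least $3/4$. By the minimax theorem, some distribution over these hypotheses is accurate with probability at least $3/4$ at every set. A Chernoff bound and a union bound give $O(n)$ hypotheses of which a strict majority is accurate at each set. Let $\hat f$ be their median. ∎

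It remains to show that the factor in Theorem 9 is optimal. We use the expander construction of Balcan and Harvey [2], and include a proof to track the dependence on the number of examples.

**Theorem 11.** Let $\ell\ge1$ be an integer. Any algorithm that PMAC-learns symmetric submodular functions under every distribution from at most $2^\ell$ examples, with $\epsilon=\delta=1/8$, has approximation factor $\Omega((n/\ell)^{1/3})$. This holds regardless of its running time.

*Proof.* By [3, Claim 5], a monotone submodular $h$ on $[n]$ extends to a symmetric submodular function on $[n]\cup\{0\}$, by giving $S\cup\{0\}$ the value $h([n]\setminus S)$. So it suffices to construct hard monotone functions. Put
$$M=2^{\ell+2},\quad b=2(\ell+4),\quad\lambda=\Big\lfloor\Big(\frac n{100b}\Big)^{1/3}\Big\rfloor,\quad k=\lambda b.$$
We may assume $\lambda\ge2$, since otherwise the bound is trivial. Let $q=\lfloor n/k\rfloor\ge100\lambda^2$, and take $k$ disjoint blocks of $q$ elements. Form sets $A_1,\dots,A_M$ independently, each by choosing a uniform element from every block. Write $A(J)=\bigcup_{j\in J}A_j$.

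If $1\le |J|=u\le4\lambda$, then $ku-|A(J)|$ is stochastically dominated by $\mathrm{Bin}(ku,u/q)$. It is therefore at least $bu/2$ with probability at most
$$(2e\lambda u/q)^{bu/2}\le2^{-bu/2}=(4M)^{-u}.$$
By a union bound, we can fix the sets so that
$$\phi(S,J):=|S\cup A(J)|-(k-b)|J|\ge b|J|/2\qquad\text{for all }S\text{ and }|J|\le4\lambda.\tag{8}$$
For $I\subseteq[M]$, define
$$h_I(S)=\min\Big\{k,\ \min_{J\subseteq I,\ |J|\le2\lambda}\phi(S,J)\Big\}.$$
This function is monotone, and $h_I(\emptyset)=0$.

To check submodularity, consider sets $S,S'$. If either has value $k$, the inequality follows from monotonicity. Otherwise let $J,J'$ attain their values. The function $\phi$ is a coverage function minus a linear function of the pair $(S,J)$, so
$$\phi(S,J)+\phi(S',J')\ge\phi(S\cap S',J\cap J')+\phi(S\cup S',J\cup J').$$
The first term on the right is at least $h_I(S\cap S')$. The second is at least $h_I(S\cup S')$: either $|J\cup J'|\le2\lambda$, or the term is at least $k$ by (8).

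For $1\le|J|\le4\lambda$ we have $\phi(\emptyset,J)\ge b$, with equality for singletons. If $j\in J$, then $\phi(A_j,J)=\phi(\emptyset,J)$. If $j\notin J$ and $|J|\le2\lambda$, then
$$\phi(A_j,J)=\phi(\emptyset,J\cup\{j\})+k-b\ge k.$$
Hence $h_I(A_j)=b$ for $j\in I$, and $h_I(A_j)=k$ for $j\notin I$.

Choose $I$ uniformly at random, and let $D$ be uniform on the sets $A_j$. A test set is absent from the sample with probability at least $3/4$. In that case its value is equally likely to be $b$ or $\lambda b$, given the sample. With a factor less than $\lambda$, no prediction is valid for both values. The overall error probability is then at least $3/8$, whereas the PMAC guarantee bounds it by $\epsilon+\delta=1/4$. ∎

## 5 Discussion and Open Problems

Theorems 9 and 11 determine the PMAC approximation factor for symmetric submodular functions up to constants. They also show that, with polynomially many examples, unlimited computation improves the factor by at most a constant. By the extension used in Theorem 11, both conclusions hold for monotone submodular functions as well.

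We have not optimized the constants or the polynomials, and our sample bound is much larger than that of [3]. It is open whether the factor $O(n^{1/3})$ can be reached with nearly linearly many examples. Our hypothesis need not be submodular, so one may also ask for an efficient proper learner with the optimal factor. Finally, Theorem 11 holds for all $\ell$, while our matching upper bound requires $\ell\le n^{1/4}$. We do not know whether the same tradeoff holds up to constants for larger $\ell$.
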